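\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[ruled,linesnumbered,noend,vlined]{algorithm2e}
\usepackage[a4paper,margin=1.25in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\vspace{1mm}\noindent\textbf{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\osc}{osc}

\title[Multilevel Optimization: Grid-Independent Rates]{Multilevel Optimization: Grid-Independent Rates and a Sharp Damping Threshold for Geometric Coarse Models}
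\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We analyze multilevel optimization with Nash's geometric coarse model. Vanmaele, Elshiaty and Petra proved a linear rate for two levels, exact coarse solves and no constraints. That rate is never better than the rate of the fine-grid method, and for elliptic energies with mesh size $h$ it allows $h^{-2}$ or more iterations per digit of accuracy. We show that their algorithm, with gradient steps on the fine grid and inexact coarse solves, needs $O(\log(1/h))$ iterations per digit. For the V-cycle with $J$ coarse levels we prove a global rate independent of $h$ and $J$, provided the gradient steps are damped by a factor of order $J^{-1/2}$ and each cycle ends with a line search. The order $J^{-1/2}$ is sharp, however weak the nonlinearity. With box constraints on two-dimensional grids, $O(J^{5/2})$ cycles per digit suffice.
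\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{y\in\mathcal C}f(y),\qquad m_fI\preceq\nabla^2f\preceq M_fI,\quad m_f>0,
\end{equation}
where $\mathcal C$ is $\R^n$ or a box, and cheaper versions of $f$ are available on coarser grids. Nash's method \cite{Nash} adds a linear term to a coarse objective so that its gradient matches the restricted fine gradient. It then reduces this \emph{coarse model} and uses the result as a search direction.

Let the coarse objective $g$ have constants $m_g$ and $M_g$. For two levels, $\mathcal C=\R^n$ and exact coarse solves, Vanmaele, Elshiaty and Petra \cite[Theorem 3.6, Corollary 3.7]{VEP} state that each iteration lowers $f$ by at least $\Lambda\|\nabla f(y_k)\|^2$, where
\begin{equation}\label{eq:old}
\Lambda=\min\Big\{\Lambda_f,\ \rho_1\beta\frac{m_g^3\kappa^2}{M_fM_g^2\omega^2}\Big\},
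\end{equation}
and deduce the linear rate $1-2m_f\Lambda$. Here $\Lambda_f$ is the decrease constant of the fine-grid method, $\omega$ bounds the transfer operators, and $\rho_1,\beta,\kappa$ are parameters of the algorithm.

Since $\Lambda\le\Lambda_f$, this estimate shows no benefit from the coarse grid. With gradient steps on a discretized elliptic energy it gives the rate $1-O(h^2)$ at best. We prove global rates in which the coarse grids remove this dependence on $h$, entirely or up to logarithms, and we determine how much damping the recursive method needs to achieve this.

\para{Related work.}
The two-level algorithm and its coarse correction test come from \cite{Nash,GST,WG}, and the coarse bounds for boxes from \cite{GMTW}. Linear rates are known for a Newton-type coarse model \cite{HKP} and for proximal and Bregman variants \cite{ADV,EP}. The global rates in these papers depend on the conditioning of the fine problem. Sublinear rates for multilevel regularized Newton methods appear in \cite{TV}.

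Grid-independent global rates are known for subspace correction \cite{TX} and for fast subspace descent \cite{CHW}, the closest results to our V-cycle theorem. Both methods return to the fine objective or its gradient for every correction. In Nash's recursion a level sees only the model of the level above it, so model errors accumulate. For recursions of this kind, Reusken \cite{Reu} gave a local analysis, and Hackbusch and Reusken \cite{HR} proved global convergence with an asymptotic rate. Linear cycles with non-Galerkin coarse matrices are studied in \cite{BPX91}. For obstacle problems in which the coarse energies are restrictions of the fine one, see \cite{Tai,Bad,SSC}.

We use several known ideas. Our multilevel norm is that of the BPX preconditioner \cite{BPX90}, and gradient descent in this norm is known to be grid-independent. Our task is to transfer that property to Nash's method. Comparisons of successive with simultaneous corrections occur in \cite{GO} and, with a square root of the number of blocks, in \cite{BT}. The feasible decomposition used for boxes follows Badea \cite{Bad}.

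\para{Contribution and organization.}
Section \ref{sec:ml} describes the methods. Section \ref{sec:rate} proves two estimates whose constants exist for all smooth, strongly convex objectives. Theorem \ref{thm:two} treats the algorithm of \cite{VEP} with inexact coarse solves. Theorem \ref{thm:V} treats any number of levels and replaces the minimum in \eqref{eq:old} by a sum over the levels. Section \ref{sec:var} evaluates the constants for uniformly elliptic energies. With $J\asymp\log(1/h)$, the numbers of iterations per digit are as follows.
\begin{center}
\begin{tabular}{l|c|c}
Method & \cite{VEP} & this paper\\ \hline
two levels & $h^{-2}$ at best & $O(\log(1/h))$\\
V-cycle, backtracking on every level & not covered & $O(J^{1/2})$\\
V-cycle, final line search & not covered & $O(1)$\\
V-cycle, box constraints, two dimensions & left open & $O(J^{5/2})$
\end{tabular}
\end{center}
The V-cycle bounds use damping of order $J^{-1/2}$. Theorem \ref{thm:sharp} shows that grid independence fails under asymptotically weaker damping.

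\para{Basic notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_H^2=\ip{Hx}{x}$. All objectives are twice continuously differentiable, and Hessian bounds hold at every point. The solution of \eqref{eq:problem} is $y_*$, and $E_k=f(y_k)-f(y_*)$. An \emph{averaged Hessian} is the mean of the Hessian over a segment. It maps the difference of the endpoints to the difference of their gradients.

\section{Multilevel Optimization}\label{sec:ml}

\para{Two level optimization.}
Let $P$ be the prolongation and $R$ the restriction of iterates. Gradients are restricted by $P^\top$, and our upper bounds hold for every $R$. At $y_k$ put $r_k=\nabla f(y_k)$ and $x_k=Ry_k$. The coarse model is
\begin{equation}\label{eq:model}
\psi_k(x)=g(x)+\ip{P^\top r_k-\nabla g(x_k)}{x-x_k}.
\end{equation}
Algorithm \ref{alg:two} is the method of \cite{VEP} with a gradient step as fine correction. Its parameters are $\kappa,\beta\in(0,1)$, $\rho_1\in(0,\frac12)$ and a Lipschitz constant $L_f$ of $\nabla f$. \emph{Backtracking} from $y$ along $d$ returns the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
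$f(y+\alpha d)\le f(y)+\rho_1\alpha\ip{\nabla f(y)}{d}$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\For{$k=0,1,\dots$, while $r_k\neq0$,}{
\eIf{$\|P^\top r_k\|\ge\kappa\|r_k\|$}{
Compute an approximate minimizer $x_k^+$ of \eqref{eq:model}.\;
Set $y_{k+1}=y_k+\alpha_kP(x_k^+-x_k)$, with $\alpha_k$ from backtracking.\;
}{Set $y_{k+1}=y_k-r_k/L_f$.\;}
}
\caption{Two level method \cite{VEP,WG}}\label{alg:two}
\end{algorithm}

\para{Recursive optimization.}
Let $f_0=f,f_1,\dots,f_J$, $J\ge1$, be objectives on successively coarser grids. The map $P_\ell$ prolongates from level $\ell+1$ to level $\ell$, and $R_\ell$ restricts iterates. Put $P_{\ell j}=P_\ell\cdots P_{j-1}$ and $P_{\ell\ell}=I$. Let $M_\ell$ be a Lipschitz constant of $\nabla f_\ell$. Algorithm \ref{alg:V} makes $\nu=\nu_1+\nu_2\ge1$ gradient steps on each level, with a \emph{damping factor} $\tau\in(0,1]$. It solves no coarse problem exactly.

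\begin{algorithm}[ht]
\DontPrintSemicolon
From $x_\ell$, make $\nu_1$ gradient steps on $\psi_\ell$ with step size $\tau/M_\ell$, reaching $x_\ell'$. Set $x=x_\ell'$.\;
\If{$\ell<J$}{
Set $x_{\ell+1}=R_\ell x_\ell'$ and $\psi_{\ell+1}=f_{\ell+1}+\ip{P_\ell^\top\nabla\psi_\ell(x_\ell')-\nabla f_{\ell+1}(x_{\ell+1})}{\cdot}$.\;
Set $x=x_\ell'+\alpha_\ell P_\ell d_{\ell+1}$, where $d_{\ell+1}=\mathrm V_{\ell+1}(\psi_{\ell+1},x_{\ell+1})$.\;
}
Update $x$ by $\nu_2$ further gradient steps of the same size.\;
\Return $d_\ell=x-x_\ell$.
\caption{V-cycle $\mathrm V_\ell(\psi_\ell,x_\ell)$ \cite{Nash}}\label{alg:V}
\end{algorithm}

The \emph{plain} cycle takes $\alpha_\ell=1$. The \emph{safeguarded} cycle chooses $\alpha_\ell$ by backtracking on $\psi_\ell$. In either case the outer iteration is
\begin{equation}\label{eq:outer}
y_{k+1}=y_k+\alpha\,\mathrm V_0(f,y_k),
\end{equation}
where $\alpha$ is fixed or found by an exact line search.

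\para{Box constrained coarse model.}
If level $\ell$ carries a box $[\underline x_\ell,\overline x_\ell]$, each gradient step is projected onto it. Suppose that $P_\ell$ is entrywise nonnegative and $\|P_\ell\|_\infty=1$. The coarse bounds of \cite{GMTW,VEP} then admit the point $x_{\ell+1}+e$ exactly when
\begin{equation}\label{eq:box}
(\underline x_\ell-x_\ell')_i\le e_j\le(\overline x_\ell-x_\ell')_i\qquad\text{whenever }(P_\ell)_{ij}>0 .
\end{equation}
Each of these intervals contains $0$. Hence $x_\ell'+P_\ell e$ is feasible, and the plain cycle preserves feasibility.

\section{Rate of Convergence}\label{sec:rate}

In this section $\mathcal C=\R^n$ unless stated otherwise. The longer proofs are in the Appendix.

\para{Coarse correction step.}
We measure curvature in norms that may be adapted to the problem.

\begin{assumption}\label{as:two}
There are positive definite matrices $H_f\preceq I$, $H_g\preceq I$ and positive constants such that
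\begin{gather*}
\mu_fH_f\preceq\nabla^2f\preceq L_fH_f,\qquad \mu_gH_g\preceq\nabla^2g\preceq L_gH_g,\\
P^\top H_fP\preceq\omega^2H_g,\qquad H_f^{-1}\preceq\Theta\,(I+PH_g^{-1}P^\top),\\
\|P^\top r\|<\kappa\|r\|\ \Longrightarrow\ \|r\|_{H_f}^2\ge\gamma\|r\|^2 .
\end{gather*}
\end{assumption}

For smooth, strongly convex $f$ and $g$ this always holds, with $H_f=I$, $H_g=I$ and $\Theta=\gamma=1$. That choice is the setting of \cite{VEP}. A better choice moves the ill-conditioning into the number $\chi=\|H_f^{-1}\|$.

\begin{assumption}\label{as:inexact}
For some $\eta\in(0,1]$, every coarse solve satisfies
$\psi_k(x_k)-\psi_k(x_k^+)\ge\eta\,(\psi_k(x_k)-\min\psi_k)$.
\end{assumption}

\begin{lemma}[Decrease by an inexact coarse correction]\label{lem:coarse}
Under Assumptions \ref{as:two} and \ref{as:inexact}, a coarse correction gives
\[
E_k-E_{k+1}\ge\Lambda_c\|P^\top r_k\|_{H_g^{-1}}^2\ge\Lambda_c\kappa^2\|r_k\|^2,\qquad
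\Lambda_c=\frac{\rho_1\eta}{L_g}\min\Big\{\frac12,\frac{\beta\mu_g}{\omega^2L_f}\Big\}.
\]
\end{lemma}

\begin{remark}
In the setting of \cite{VEP}, the second entry of the minimum yields $\rho_1\beta m_g\kappa^2/(M_fM_g\omega^2)$. The first entry accounts for the initial trial step. The factor $m_g^3/M_g^2$ in \eqref{eq:old} needs a correction, since it is unbounded under rescaling of $g$. The estimates in the proof in \cite{VEP} combine to $\frac14(m_g/M_g)^4$, and Lemma \ref{lem:coarse} lowers this exponent from four to one.
\end{remark}

\para{Linear rate of convergence.}
A single fine step may reduce $f$ very little. However, it is taken only when the test fails, and it then contracts the gradient at a rate independent of $\chi$.

\begin{theorem}[Rate of two level optimization]\label{thm:two}
Let Assumptions \ref{as:two} and \ref{as:inexact} hold, and put
\[
q=\min\Big\{\frac12,\frac{\mu_f\kappa^2\Lambda_c}{\Theta}\Big\},\qquad
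k_0=\Big\lceil\frac{L_f}{\gamma\mu_f}\log\frac{2\chi L_f}{\mu_f}\Big\rceil .
\]
Every coarse correction of Algorithm \ref{alg:two} satisfies $E_{k+1}\le(1-q)E_k$, and
\[
E_k\le(1-q)^{\lfloor k/k_0\rfloor}E_0\qquad\text{for all }k.
\]
\end{theorem}

The constants $\Theta$ and $\gamma$ follow from an approximation property of the coarse space.

\begin{lemma}\label{lem:approx}
Suppose that $H_f\preceq I$, $H_g=P^\top H_fP$, $P^\top P\succeq I$ and $\dist(v,\ran P)^2\le c_0\|v\|_{H_f}^2$ for all $v$. Then one may take $\omega=1$, $\Theta=c_0+(1+\sqrt{c_0})^2$ and $\gamma=(1-\kappa^2)/c_0$.
\end{lemma}

The logarithm of $\chi$ in Theorem \ref{thm:two} cannot be removed.

\begin{proposition}\label{prop:log}
For $0<\delta<\kappa/2$ there is an instance of Assumption \ref{as:two} with $\chi=\delta^{-2}$ and all other constants independent of $\delta$, on which Algorithm \ref{alg:two} with exact coarse solves has
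$E_k\ge\frac12(1-\delta^2)^k\,4^{-k/\log_2(\kappa/\delta)}E_0>0$ for all $k$.
\end{proposition}

\para{Number of coarse correction steps.}
By Theorem \ref{thm:two}, at most $\lceil q^{-1}\log(1/\varepsilon)\rceil$ coarse corrections occur before $E_k\le\varepsilon E_0$. This count does not involve $\chi$. The test in \cite{VEP} also requires $\|P^\top r_k\|>\epsilon$ for a tolerance $\epsilon$. That requirement changes no iterate as long as $\|r_k\|>\epsilon/\kappa$.

\para{Sufficient decrease on many levels.}
Define $B_\ell=\sum_{j\ge\ell}M_j^{-1}P_{\ell j}P_{\ell j}^\top$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:norm}
\|v\|_{B_\ell^{-1}}^2=\min\Big\{\sum_{j\ge\ell}M_j\|v_j\|^2:\ \sum_{j\ge\ell}P_{\ell j}v_j=v\Big\},
\end{equation}
with the minimum attained at $v_j=M_j^{-1}P_{\ell j}^\top B_\ell^{-1}v$.

\begin{assumption}\label{as:V}
Every level satisfies $0\preceq\nabla^2f_\ell\preceq M_\ell I$ and $\nabla^2f_\ell\preceq LB_\ell^{-1}$. For all points $z_\ell$ and all vectors $u_\ell,v_j$ on the respective levels,
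\begin{equation}\label{eq:Gamma}
\sum_{\ell<j}\ip{\nabla^2f_\ell(z_\ell)u_\ell}{P_{\ell j}v_j}\le\Gamma\Big(\sum_\ell M_\ell\|u_\ell\|^2\Big)^{1/2}\Big(\sum_jM_j\|v_j\|^2\Big)^{1/2}.
\end{equation}
\end{assumption}

No agreement between the Hessians of different levels is required. By part (a) below, \eqref{eq:Gamma} only names a constant. Let $r_{\ell,i}$ be the gradient used in the $i$-th step on level $\ell$, let $s_{\ell,i}$ be the resulting increment, and put $\sigma^2=\sum_{\ell,i}M_\ell\|s_{\ell,i}\|^2$.

\begin{lemma}[Accumulated model error]\label{lem:error}
\textup{(a)} The Hessian bounds in Assumption \ref{as:V} imply \eqref{eq:Gamma} with $\Gamma=\sqrt{LJ}$.

\textup{(b)} Under Assumption \ref{as:V}, a plain cycle from $y$, with or without boxes, satisfies
\[
\Big(\sum_{\ell,i}M_\ell^{-1}\|r_{\ell,i}-P_{0\ell}^\top\nabla f(y)\|^2\Big)^{1/2}\le\nu(2\Gamma+1)\sigma .
\]
\end{lemma}

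\begin{theorem}[Sufficient decrease for the V-cycle]\label{thm:V}
Let Assumption \ref{as:V} hold and let
\begin{equation}\label{eq:damp}
\nu\tau\le\min\Big\{\frac1{8\Gamma+4},\frac1{2L}\Big\}.
\end{equation}
Then backtracking accepts every unit step, so the plain and safeguarded cycles coincide. For every $y$, the correction $d=\mathrm V_0(f,y)$ satisfies
\[
f(y)-f(y+\alpha d)\ge\frac49\,\alpha\nu\tau\sum_{\ell=0}^J\frac{\|P_{0\ell}^\top\nabla f(y)\|^2}{M_\ell},\qquad 0<\alpha\le\frac1{\nu\tau L}.
\]
\end{theorem}

\begin{corollary}\label{cor:V}
If also $\nabla^2f\succeq\mu B_0^{-1}$, then \eqref{eq:outer} with $\alpha=1$ gives $E_{k+1}\le(1-\frac89\nu\tau\mu)E_k$. With $\alpha=1/(\nu\tau L)$ or an exact line search,
\[
E_{k+1}\le\Big(1-\frac{8\mu}{9L}\Big)E_k .
\]
\end{corollary}

\begin{proof}
The sum in Theorem \ref{thm:V} equals $\|\nabla f(y_k)\|_{B_0}^2$, which is at least $2\mu E_k$.
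\end{proof}

\begin{remark}
Without any grid structure, one may take $M_0=M_f$ and enlarge the other constants until $M_{\ell+1}\ge2\|P_\ell\|^2M_\ell$. Then $B_\ell\preceq2M_\ell^{-1}I$, so $L=2$ is admissible. The largest step in Theorem \ref{thm:V} gives $\Lambda=2/(9M_f)$, whatever the number of levels and the conditioning of the coarse objectives.
\end{remark}

\section{Variational Problems}\label{sec:var}

\para{Setup.}
Let $\Omega=(0,1)^D$, $D\le3$. Let $X_\ell$ be the space of continuous piecewise linear functions that vanish on $\partial\Omega$, on the standard uniform triangulation with spacing $h_\ell=2^{\ell-J-2}$. For $D=1$ we also allow periodic functions of mean zero. Functions are identified with their nodal vectors, $P_\ell$ is the inclusion $X_{\ell+1}\subset X_\ell$, and $h=h_0$. We consider
\begin{equation}\label{eq:energy}
f_\ell(v)=\int_\Omega\phi(\nabla v)+F_\ell(v),\qquad mI\preceq\nabla^2\phi\preceq I,\quad 0\le F_\ell''(v)[w,w]\le K\|w\|_{L^2}^2,
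\end{equation}
with $m>0$. An example is a tomographic least-squares term with a gradient penalty that is the sum of a quadratic and a pseudo-Huber function. We take $M_\ell=c_Mh_\ell^{D-2}$, with a fixed $c_M$ large enough that $\nabla^2f_\ell\preceq M_\ell I$. From now on, $c$, $C$ and implied constants may depend on $m$, $K$, $c_M$ and the algorithm parameters other than $\tau$. They do not depend on $J$, $\tau$, the box or the starting point.

\para{Lipschitz constants.}
Write $|v|_1=\|\nabla v\|_{L^2}$. We use the following standard estimates \cite{Xu,Osw}, valid for $v\in X_\ell$, $w\in X_j$ and $\ell<j$:
\begin{gather}
\|v\|_{L^2}^2\asymp h_\ell^D\|v\|^2,\qquad \|v\|_{L^2}\lesssim|v|_1\lesssim h_\ell^{-1}\|v\|_{L^2},\label{eq:F1}\\
\inf_{z\in X_{\ell+1}}\|v-z\|_{L^2}\lesssim h_\ell|v|_1,\label{eq:F2}\\
|v|_1^2\asymp\min\Big\{\sum_{i\ge\ell}h_i^{-2}\|v_i\|_{L^2}^2:\ v_i\in X_i,\ \sum_{i\ge\ell}v_i=v\Big\},\label{eq:F3}\\
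\Big|\int_\Omega\nabla v\cdot\nabla w\Big|\lesssim2^{-(j-\ell)/2}\,h_\ell^{-1}\|v\|_{L^2}\,h_j^{-1}\|w\|_{L^2}.\label{eq:F4}
\end{gather}
Here \eqref{eq:F1} and \eqref{eq:F3} include $\ell=J$. By \eqref{eq:norm}, \eqref{eq:F1} and \eqref{eq:F3}, we have $\|v\|_{B_\ell^{-1}}\asymp|v|_1$. Hence we may take $L\asymp1$, $\mu\asymp1$ and $\Gamma\lesssim\sqrt J$.

If $\phi=\frac12\|\cdot\|^2$, then $\Gamma\lesssim1$. Indeed, by \eqref{eq:F4} the $(\ell,j)$ term of \eqref{eq:Gamma} is at most
$C(2^{-(j-\ell)/2}+h_\ell h_j)\sqrt{M_\ell M_j}\,\|u_\ell\|\|v_j\|$,
and the coefficients in parentheses have bounded row and column sums.

For two levels take $g=f_1$. Let $H_f,H_g$ be the stiffness matrices of $|\cdot|_1^2$ on $X_0,X_1$, both divided by the larger of their norms. Coarse nodes are fine nodes, so $P^\top P\succeq I$. By \eqref{eq:F1} and \eqref{eq:F2}, Lemma \ref{lem:approx} applies with $c_0\lesssim1$. Moreover $\chi\lesssim h^{-2}$, and $\mu_f,L_f,\mu_g,L_g$ can be chosen of the same order.

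\para{Unconstrained optimization.}
Inserting these constants into Theorem \ref{thm:two} and Corollary \ref{cor:V} gives the following.

\begin{corollary}[Grid-independent rate]\label{cor:grid}
For \eqref{eq:energy}, any $y_0$ and $\varepsilon\le\frac12$, the accuracy $E_k\le\varepsilon E_0$ is reached
\begin{enumerate}
\item[(a)] by Algorithm \ref{alg:two} in $O(\log(1/h)\log(1/\varepsilon))$ iterations, of which $O(\log(1/\varepsilon))$ are coarse corrections;
\item[(b)] by the V-cycle with $\tau=c/\sqrt J$ and $\alpha=1$ in $O(\sqrt J\log(1/\varepsilon))$ cycles;
\item[(c)] by the V-cycle with $\tau=c/\sqrt J$, and with $\alpha=1/(\nu\tau L)$ or an exact line search, in $O(\log(1/\varepsilon))$ cycles.
\end{enumerate}
If $\phi=\frac12\|\cdot\|^2$, then $O(\log(1/\varepsilon))$ cycles suffice already with $\tau=c$ and $\alpha=1$.
\end{corollary}

If a gradient on level $\ell$ costs $O(\dim X_\ell)$ operations, the plain cycle in (c) with the fixed step has total cost $O(n\log(1/\varepsilon))$.

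\para{Constrained optimization.}
The coarse boxes change with the iterate, which is noted in \cite[Remark 4]{VEP} as an obstacle to proving rates. The next result needs no uniform control of them and no assumption on the active set.

\begin{theorem}[Rate with box constraints]\label{thm:box}
Consider \eqref{eq:energy} with $D=2$ on any nonempty box. Let $\nu_1\ge1$ and let \eqref{eq:damp} hold. From every feasible point, the plain cycle with bounds \eqref{eq:box} and $\alpha=1$ satisfies
\[
E_{k+1}\le(1-c\,\tau/J^2)\,E_k .
\]
Thus $O(J^{5/2}\log(1/\varepsilon))$ cycles suffice, and $O(J^2\log(1/\varepsilon))$ cycles if $\phi=\frac12\|\cdot\|^2$.
\end{theorem}

\para{Necessity of damping.}
The following example discretizes a single smooth integrand exactly on every grid, and restricts iterates by full weighting.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix any $m\in(0,1)$. Take the periodic setting with $D=1$, $M_\ell=4/h_\ell$, $R_\ell=\frac12P_\ell^\top$ and $\nu_1=\nu_2=1$. There are a smooth $\phi$ with $m\le\phi''\le1$ and, for each $J$, linear terms $F_\ell$ such that the following holds for all $\tau\in(0,1]$. Put $G=1+(1-m)^3\tau^2/16$.
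\begin{enumerate}
\item[(a)] For some $y_0\ne y_*$, the plain cycle with exact line search has $E_{k+1}\ge(1-CG^{-J})E_k$ for all $k$.
\item[(b)] If $\tau G^J>C$, then $y_*$ is an unstable fixed point of the plain cycle with $\alpha=1$.
\item[(c)] For some $y_0\ne y_*$, the safeguarded cycle with $\alpha=1$ has $E_1\ge(1-C\min\{\tau,G^{-J/3}\})E_0$.
\end{enumerate}
The constant $C$ depends only on $m$.
\end{theorem}

By Corollary \ref{cor:V} and part (a), the plain cycle with exact line search has a grid-independent rate if $\tau\sqrt J\le c$, and has none if $\tau\sqrt J\to\infty$. Part (c) shows that backtracking on every level is no substitute for damping. For fixed $\tau$, its guaranteed relative decrease per cycle decays at least like a power of $h$. For any $\tau$ it is $O(\sqrt{(\log J)/J})$, so the decrease per cycle behind Corollary \ref{cor:grid}(b) is optimal up to a factor $\sqrt{\log J}$.

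\section{Conclusion}

First-order coherence alone lets Nash's method converge globally at a grid-independent rate. For nonlinear diffusion this requires damping of order $J^{-1/2}$, and that order is sharp. The same error estimate gives a polylogarithmic bound under box constraints.

The results of Section \ref{sec:var} need uniform ellipticity, so they do not cover the pure pseudo-Huber or Kullback--Leibler experiments of \cite{VEP}. We do not claim that the exponent $5/2$ is optimal. The minimizers in Theorem \ref{thm:sharp} oscillate on every scale, and less damping may suffice when the solution is smooth.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

We use the standard fact that $\mu H\preceq\nabla^2\psi\preceq LH$, with $\mu>0$ and $H\succ0$, implies
\begin{equation}\label{eq:gap}
\frac1{2L}\|\nabla\psi(x)\|_{H^{-1}}^2\le\psi(x)-\min\psi\le\frac1{2\mu}\|\nabla\psi(x)\|_{H^{-1}}^2 .
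\end{equation}

\subsection*{Proof of Lemma \ref{lem:coarse}}
Put $e=x_k^+-x_k$, $\Delta=\psi_k(x_k)-\psi_k(x_k^+)$ and $a=-\ip{r_k}{Pe}$. Since $\nabla\psi_k(x_k)=P^\top r_k$, Assumption \ref{as:inexact}, \eqref{eq:gap} and strong convexity give
\[
\Delta\ge\frac{\eta}{2L_g}\|P^\top r_k\|_{H_g^{-1}}^2,\qquad a\ge\Delta+\frac{\mu_g}2\|e\|_{H_g}^2 .
\]
Hence $a\ge\Delta>0$ and $a^2\ge2\mu_g\Delta\|e\|_{H_g}^2$. Furthermore,
\[
f(y_k+\alpha Pe)\le f(y_k)-\alpha a+\tfrac12\alpha^2L_f\omega^2\|e\|_{H_g}^2 .
\]
As $\rho_1<\frac12$, every $\alpha\le a/(L_f\omega^2\|e\|_{H_g}^2)$ is accepted. So $\alpha_k\ge\min\{1,\beta a/(L_f\omega^2\|e\|_{H_g}^2)\}$, and
\[
E_k-E_{k+1}\ge\rho_1\alpha_ka\ge\rho_1\Delta\min\Big\{1,\frac{2\beta\mu_g}{\omega^2L_f}\Big\}.
\]
This proves the first inequality. The second follows from $H_g\preceq I$ and the test. \qed

\subsection*{Proof of Theorem \ref{thm:two}}
At a coarse correction, \eqref{eq:gap}, Assumption \ref{as:two} and the test give
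\[
2\mu_fE_k\le\|r_k\|_{H_f^{-1}}^2\le\Theta\big(\|r_k\|^2+\|P^\top r_k\|_{H_g^{-1}}^2\big)\le\frac{2\Theta}{\kappa^2}\|P^\top r_k\|_{H_g^{-1}}^2 .
\]
Lemma \ref{lem:coarse} then yields $E_{k+1}\le(1-q)E_k$.

At a fine step, $E_{k+1}\le E_k$ and $r_{k+1}=(I-A/L_f)r_k$ for an averaged Hessian $A$. We have $0\preceq A/L_f\preceq I$, and the test has failed. Therefore
\[
\|r_{k+1}\|^2\le\|r_k\|^2-\ip{Ar_k}{r_k}/L_f\le(1-\gamma\mu_f/L_f)\|r_k\|^2 .
\]
By \eqref{eq:gap}, $\|r_k\|^2\le2L_fE_k$. After $k_0$ consecutive fine steps we thus have
\[
E_{k+k_0}\le\frac{\chi}{2\mu_f}\|r_{k+k_0}\|^2\le\frac{\chi L_f}{\mu_f}e^{-k_0\gamma\mu_f/L_f}E_k\le\frac12E_k .
\]
So any $k_0$ consecutive iterations multiply the gap by at most $1-q$, whether or not they contain a coarse correction. \qed

\subsection*{Proof of Lemma \ref{lem:approx}}
Write $v=w+Pz$ with $w\perp\ran P$. Then $\|w\|_{H_f}\le\|w\|\le\sqrt{c_0}\|v\|_{H_f}$, and $\|z\|_{H_g}=\|v-w\|_{H_f}\le(1+\sqrt{c_0})\|v\|_{H_f}$. Hence
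\[
\ip rv=\ip rw+\ip{P^\top r}{z}\le\big(\|r\|^2+\|P^\top r\|_{H_g^{-1}}^2\big)^{1/2}\sqrt\Theta\,\|v\|_{H_f}.
\]
Maximizing over $v$ gives the claim for $\Theta$. Since $P^\top P\succeq I$, the projection of $r$ onto $\ran P$ has norm at most $\|P^\top r\|$. If $\|P^\top r\|<\kappa\|r\|$, it follows that $(1-\kappa^2)\|r\|^2\le\dist(r,\ran P)^2\le c_0\|r\|_{H_f}^2$. \qed

\subsection*{Proof of Proposition \ref{prop:log}}
Take $H_f=\mathrm{diag}(\delta^2,1)$, $f(y)=\frac14\|y\|_{H_f}^2$, $P=(1,\delta)^\top$, $g=f\circ P$ and $H_g=2\delta^2$. Use $\mu_f=\mu_g=\frac12$ and $L_f=L_g=1$. Since $\dist(v,\ran P)\le|v_2-\delta v_1|$, Lemma \ref{lem:approx} applies with $c_0=2$.

Write $y=(a/\delta,b)$. Then $f=\frac14(a^2+b^2)$, $\nabla f=\frac12(\delta a,b)$ and $P^\top\nabla f=\frac\delta2(a+b)$. The two kinds of step act as
\[
\text{fine: }(a,b)\mapsto\big((1-\tfrac{\delta^2}2)a,\tfrac b2\big),\qquad
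\text{coarse: }(a,b)\mapsto\tfrac{a-b}2\,(1,-1),
\]because the unit step is accepted in the coarse correction.

Start from $(a,b)=(1,-1)$. Then $0<-b\le a$ throughout, and the test can pass only if $\kappa|b|\le\delta a$. The ratio $|b|/a$ equals $1$ at the start and after each coarse step, and a fine step at most halves it. So every coarse step is preceded by its own run of at least $\log_2(\kappa/\delta)$ fine steps. A coarse step at most halves $a$. The claim follows from $f\ge a^2/4$ and $E_0=\frac12$. \qed

\subsection*{Proof of Lemma \ref{lem:error}}
(a) Fix $\ell<J$ and put $w=\sum_{j>\ell}P_{\ell j}v_j$. The Cauchy--Schwarz inequality for the semidefinite Hessian and \eqref{eq:norm} give
\[
\ip{\nabla^2f_\ell(z_\ell)u_\ell}{w}\le\sqrt{M_\ell}\|u_\ell\|\cdot\sqrt L\Big(\sum_jM_j\|v_j\|^2\Big)^{1/2}.
\]
Sum over the $J$ values of $\ell$ and apply Cauchy--Schwarz again.

(b) Let $r=\nabla f(y)$, and define
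\[
p_\ell=\sum_{i\le\nu_1}s_{\ell,i},\qquad o_{\ell,i}=\sum_{i'<i}s_{\ell,i'},\qquad v_\ell=\sum_{i\le\nu}s_{\ell,i}.
\]
For fixed $i$, each of these three families has norm at most $\sqrt\nu\,\sigma$ with respect to $(\sum_\ell M_\ell\|\cdot\|^2)^{1/2}$.

Algorithm \ref{alg:V} gives $\nabla\psi_{\ell+1}(x_{\ell+1})=P_\ell^\top(\nabla\psi_\ell(x_\ell)+A_\ell p_\ell)$, with an averaged Hessian $A_\ell$ of $f_\ell$. The $i$-th step on level $\ell$ starts at $x_\ell+o_{\ell,i}$, shifted by $\sum_{j>\ell}P_{\ell j}v_j$ if $i>\nu_1$. With further averaged Hessians $A_{\ell,i}$ we obtain
\[
r_{\ell,i}-P_{0\ell}^\top r=\sum_{j<\ell}P_{j\ell}^\top A_jp_j+A_{\ell,i}o_{\ell,i}+\mathbf 1_{\{i>\nu_1\}}A_{\ell,i}\sum_{j>\ell}P_{\ell j}v_j .
\]
Integration shows that \eqref{eq:Gamma} also holds for averaged Hessians.

Fix $i$, and measure the three terms in the dual norm $(\sum_\ell M_\ell^{-1}\|\cdot\|^2)^{1/2}$. Taking the supremum over $(v_j)$ in \eqref{eq:Gamma} bounds the first by $\Gamma\sqrt\nu\,\sigma$. Taking the supremum over $(u_\ell)$ bounds the third by the same quantity. The second is at most $\sqrt\nu\,\sigma$, because $\|A_{\ell,i}\|\le M_\ell$. Add these bounds, square, and sum over the $\nu$ values of $i$. \qed

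\subsection*{Proof of Theorem \ref{thm:V}}
Consider first the plain cycle. Put $r=\nabla f(y)$, and let $\xi$ be the left side of Lemma \ref{lem:error}(b). Then $\xi\le\sigma/(4\tau)$ by \eqref{eq:damp}. Since $s_{\ell,i}=-\tau r_{\ell,i}/M_\ell$, the triangle inequality gives $\sigma/\tau\le\sqrt\nu\|r\|_{B_0}+\xi$. Hence $\xi\le\frac13\sqrt\nu\|r\|_{B_0}$. Also
\[
d+\nu\tau B_0r=-\tau\sum_\ell P_{0\ell}M_\ell^{-1}\sum_i(r_{\ell,i}-P_{0\ell}^\top r).
\]
By \eqref{eq:norm}, $\|d+\nu\tau B_0r\|_{B_0^{-1}}\le\tau\sqrt\nu\,\xi\le\frac13\nu\tau\|r\|_{B_0}$. Squaring this inequality yields
\begin{equation}\label{eq:dir}
-\ip rd\ge\frac1{2\nu\tau}\|d\|_{B_0^{-1}}^2+\frac49\nu\tau\|r\|_{B_0}^2 .
\end{equation}
Smoothness gives $f(y)-f(y+\alpha d)\ge-\alpha\ip rd-\frac L2\alpha^2\|d\|_{B_0^{-1}}^2$. For $\alpha\le1/(\nu\tau L)$, the claimed decrease now follows from \eqref{eq:dir}.

For the safeguarded cycle, use induction from the coarsest level upwards. Suppose that the cycle called on level $\ell+1$ takes only unit steps. Assumption \ref{as:V} holds for the levels $\ell+1,\dots,J$ with the same constants, so \eqref{eq:dir} applies to that cycle. Put $e=P_\ell d_{\ell+1}$ and $a=-\ip{\nabla\psi_\ell(x_\ell')}{e}$. By \eqref{eq:norm} and \eqref{eq:dir},
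\[
\|e\|_{B_\ell^{-1}}^2\le\|d_{\ell+1}\|_{B_{\ell+1}^{-1}}^2\le2\nu\tau a .
\]
The unit step therefore lowers $\psi_\ell$ by at least $(1-\nu\tau L)a\ge a/2\ge\rho_1a$, and it is accepted. \qed

\subsection*{Proof of Theorem \ref{thm:box}}
Put $y=y_k$, $r=\nabla f(y)$, $p_\ell=x_\ell'-x_\ell$ and $d=\sum_{\ell,i}P_{0\ell}s_{\ell,i}$. Let $\xi$ be as in the preceding proof. By Lemma \ref{lem:error}, \eqref{eq:norm} and \eqref{eq:damp},
\begin{equation}\label{eq:small}
\xi\le\frac\sigma{4\tau},\qquad f(y+d)\le f(y)+\ip rd+\frac{\sigma^2}{4\tau}.
\end{equation}

\emph{Step 1: decrease.} Suppose that $w$ can be added to the result of a projected step without leaving the box. Then
\begin{equation}\label{eq:VI}
\ip{r_{\ell,i}+M_\ell s_{\ell,i}/\tau}{w}\ge0 .
\end{equation}
The choice $w=-s_{\ell,i}$ gives $\ip{r_{\ell,i}}{s_{\ell,i}}\le-M_\ell\|s_{\ell,i}\|^2/\tau$. Summing, we get $\ip rd\le-\sigma^2/\tau+\xi\sigma$. By \eqref{eq:small},
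\begin{equation}\label{eq:boxdec}
E_k-E_{k+1}\ge\sigma^2/(2\tau).
\end{equation}

\emph{Step 2: a feasible decomposition.} Start with $e_0=y_*-y$. Given $e_\ell$, put $z_\ell=e_\ell-p_\ell$. For $\ell<J$, let $(e_{\ell+1})_j$ be the point nearest to $0$ in the convex hull of $\{(z_\ell)_i:(P_\ell)_{ij}>0\}$. Define $w_\ell=z_\ell-P_\ell e_{\ell+1}$ and $w_J=z_J$. Telescoping gives
\[
e_0=\sum_\ell P_{0\ell}(p_\ell+w_\ell).
\]
Whenever $(P_\ell)_{ij}>0$, the value $(e_{\ell+1})_j$ lies between $0$ and $(z_\ell)_i$. By \eqref{eq:box} and induction, $x_\ell+e_\ell=x_\ell'+z_\ell$ is feasible on every level. Both $P_\ell e_{\ell+1}$ and $w_\ell$ lie componentwise between $0$ and $z_\ell$, so $x_\ell'+w_\ell$ is feasible too.

\emph{Step 3: stability.} Extend all functions by zero. For a node $x$ of level $\ell$, let $Q(x,t)$ be the closed square of half-side $th_\ell$ centered at $x$. Below, maxima of $|p_j|$ are taken over nodes of level $j$.

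Each nodal value of $e_{\ell+1}$ is a convex combination of values of $z_\ell$ at maximum-norm distance at most $h_\ell$. This includes boundary nodes, where both functions vanish. Since $h_{\ell+1}=2h_\ell$, induction gives
\[
\dist\big(z_\ell(x),\operatorname{conv}e_0(Q(x,1))\big)\le\sum_{j\le\ell}\max_{Q(x,1)}|p_j| .
\]
The value $w_\ell(x)$ is $z_\ell(x)$ minus a convex combination of nodal values of $z_\ell$ in $Q(x,2)$. For $\ell=J$ this holds because $Q(x,2)$ contains a boundary node. Therefore
\[
|w_\ell(x)|\le\osc_{Q(x,3)}e_0+2\sum_{j\le\ell}\max_{Q(x,3)}|p_j| .
\]
The planar discrete Sobolev inequality \cite[Chapter 4]{TW} states that, for $v\in X_0$,
\[
(\osc_{Q(x,3)}v)^2\le C\big(1+\log(h_\ell/h_0)\big)\int_{Q(x,3)}\|\nabla v\|^2 .
\]
For fixed $\ell$, every point lies in at most $49$ of the squares $Q(x,3)$. Also $M_\ell=c_M$ because $D=2$. Summing squares over $x$, we obtain
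\[
\|w_\ell\|\le C\sqrt{\ell+1}\,|e_0|_1+C\sum_{j\le\ell}\|p_j\|\le C\sqrt{\ell+1}\,(|e_0|_1+\sigma).
\]
Thus $\sigma_w:=(\sum_\ell M_\ell\|w_\ell\|^2)^{1/2}\le CJ(|e_0|_1+\sigma)$.

\emph{Step 4: the remaining gap.} By Step 2,
\[
\ip r{d-e_0}=\sum_\ell\sum_{i>\nu_1}\ip{P_{0\ell}^\top r}{s_{\ell,i}}-\sum_\ell\ip{P_{0\ell}^\top r}{w_\ell}.
\]
The first sum is at most $\xi\sigma$, since $\ip{r_{\ell,i}}{s_{\ell,i}}\le0$. Applying \eqref{eq:VI} with $i=\nu_1$ and $w=w_\ell$ bounds the rest by $(\xi+\sigma/\tau)\sigma_w$. Strong convexity gives $f(y_*)\ge f(y)+\ip r{e_0}+\frac m2|e_0|_1^2$. With \eqref{eq:small}, Step 3 and Young's inequality,
\[
E_{k+1}\le\frac{\sigma^2}{2\tau}+\frac{5\sigma\sigma_w}{4\tau}-\frac m2|e_0|_1^2\le\frac{CJ^2\sigma^2}{\tau^2}.
\]
By \eqref{eq:boxdec}, $E_{k+1}\le2CJ^2\tau^{-1}(E_k-E_{k+1})$, and the claim follows. \qed

\subsection*{Proof of Theorem \ref{thm:sharp}}
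Put $\zeta=1-m$. All matrices act on the spaces of nodal vectors with zero sum.

\emph{Step 1: the problem.} Choose $\phi$ with $\phi''=1$ on $[1,\infty)$, $\phi''=m$ on $(-\infty,-1]$, and $m\le\phi''\le1$ in between. Each cell is the left or the right half of a dyadic interval.

We construct $u_J,\dots,u_0$ in this order, with $R_\ell u_\ell=u_{\ell+1}$, so that $u_\ell$ has slope greater than $1$ on left cells and less than $-1$ on right cells. For $u_J$ take a large multiple of the alternating nodal vector. The map $R_\ell$ is onto and annihilates the alternating vector. So for $u_\ell$ we may take any preimage of $u_{\ell+1}$ plus a large multiple of that vector. Choose the linear term $F_0$ so that $y_*=u_0$, and let $F_\ell$ be its restriction to $X_\ell$.

Near $u_\ell$, the function $f_\ell$ is quadratic. Its Hessian $A_\ell$ satisfies $\|v\|_{A_\ell}^2=\int a_\ell\,(v')^2$, where $a_\ell=1$ on left cells and $a_\ell=m$ on right cells.

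A cycle started at $y_*$ stays at the points $u_\ell$. The gradients are Lipschitz and $0\le\alpha_\ell\le1$. Hence a cycle started close enough to $y_*$ sees only these quadratics, and we choose all starting points that close. Define
\[
S_\ell=I-\frac\tau{M_\ell}A_\ell,\qquad Z_\ell=\frac\tau{M_\ell}(I+S_\ell),\qquad T_\ell=S_0P_0\cdots S_{\ell-1}P_{\ell-1},\quad T_0=I .
\]
Then $0\preceq S_\ell\preceq I$. With $r=\nabla f(y)$, Algorithm \ref{alg:V} reduces to
\begin{equation}\label{eq:linear}
\nabla\psi_\ell(x_\ell)=T_\ell^\top r,\qquad d_\ell=-Z_\ell T_\ell^\top r+\alpha_\ell S_\ell P_\ell d_{\ell+1},
\end{equation}
where the last term is absent for $\ell=J$.

\emph{Step 2: prolongation followed by smoothing amplifies every vector.} We claim that
\begin{equation}\label{eq:growth}
\|T_jv\|_{A_0}^2\ge\frac{m\zeta}4\,G^j\,|v|_1^2\qquad(v\in X_j).
\end{equation}
For a function with slopes $w_i$ on a grid of spacing $\bar h$, put
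\[
\delta_i=w_{i+1}-w_i,\qquad U=\bar h\sum_iw_i^2,\qquad Y=\bar h\sum_i\delta_i^2 .
\]
Periodicity gives
\begin{gather*}
\bar h\sum_iw_i\delta_{i-1}=\frac Y2=-\bar h\sum_iw_i\delta_i,\\
\sum_i\delta_i(w_i+w_{i+1})=0,\qquad\bar h\sum_i(w_i+w_{i+1})^2=4U-Y .
\end{gather*}
Let $a=\tau/4$, $b=m\tau/4$, $s=a+b$ and $t=2(a-b)=\zeta\tau/2$. Under $S_\ell P_\ell$, coarse cell $i$ splits into two cells with slopes
\begin{align*}
\text{left: }&\ w_i-2aw_i+bw_i+bw_{i-1}=(1-t)w_i-b\,\delta_{i-1},\\
\text{right: }&\ w_i-2bw_i+aw_i+aw_{i+1}=(1+t)w_i+a\,\delta_i .
\end{align*}
The new jumps are $2tw_i+a\delta_i+b\delta_{i-1}$ and $(1-s)\delta_i-t(w_i+w_{i+1})$. The spacing is halved, and $\bar h\sum_i(a\delta_i+b\delta_{i-1})^2\le s^2Y$. So the new values of $U$ and $Y$ satisfy
\begin{align*}
U^+&=(1+t^2)U-\Big(\frac s2-\frac{s^2}4+\frac{3t^2}{16}\Big)Y,\\
Y^+&\le4t^2U+\Big(\frac12-s+s^2-t^2\Big)Y .
\end{align*}
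Let $\theta=\frac14-\frac\zeta{16}\ge\frac3{16}$ and $\Phi=U-\theta Y$. Since $Y\le4U$, we have $\frac\zeta4U\le\Phi\le U$. The two relations above give
\[
\Phi^+-\Phi\ge\frac{\zeta t^2}4U+\Big[\frac18-\frac s4-\frac\zeta{16}\Big(\frac12+s-s^2\Big)+\Big(\theta-\frac3{16}\Big)t^2\Big]Y .
\]
Here $s\le(2-\zeta)/4$, so $\frac18-\frac s4\ge\frac\zeta{16}$. Also $\frac12+s-s^2\le\frac34$. Thus the bracket is nonnegative, and $\Phi^+\ge(1+\zeta t^2/4)\Phi=G\Phi$. Iterating and using $a_0\ge m$ proves \eqref{eq:growth}.

\emph{Step 3: parts \textup{(a)} and \textup{(b)}.} By \eqref{eq:linear}, the plain cycle returns $-Wr$, where $W=\sum_\ell T_\ell Z_\ell T_\ell^\top\succ0$. The alternating vector $v\in X_J$ satisfies $|v|_1^2=M_J\|v\|^2$. So \eqref{eq:growth} gives
\[
\lambda_{\max}(WA_0)\ge\frac\tau{M_J}\|A_0^{1/2}T_J\|^2\ge\frac{m\zeta}4\,\tau G^J .
\]
If this exceeds $2$, then $I-WA_0$ has an eigenvalue below $-1$. This proves (b).

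Since $\dim X_1<\dim X_0$, there is $r\ne0$ with $T_1^\top r=0$. For this vector,
\begin{equation}\label{eq:kernel}
\ip{Wr}r=\ip{Z_0r}r\le\frac{2\tau}{M_0}\|r\|^2\le2\tau\|r\|_{A_0^{-1}}^2 .
\end{equation}
Hence $\lambda_{\min}(WA_0)\le2\tau$, and the ratio $\varrho$ of the extreme eigenvalues is at least $m\zeta G^J/8$.

With exact line search, the iteration is steepest descent with preconditioner $W$. In the preconditioned coordinates, choose an initial gradient in the span of two extreme eigenvectors, with equal components. This is the classical worst case \cite{Aka}, in which every step multiplies the gap by $(\frac{\varrho-1}{\varrho+1})^2\ge1-4/\varrho$. The gap decreases, so the iterates stay in the quadratic region. This proves (a).

\emph{Step 4: part \textup{(c)}.} If the initial gradient is a small multiple of the vector in \eqref{eq:kernel}, then $d_1=0$ and $d_0=-Z_0r$. Hence $E_0-E_1\le4\tau E_0$.

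For the other bound, let $j=\lfloor J/3\rfloor$. On a grid of spacing $\bar h$, the smallest eigenvalue of the stiffness matrix is $(4/\bar h)\sin^2(\pi\bar h)\in[16\bar h,4\pi^2\bar h]$. Let $r$ be a corresponding eigenvector on level $0$. The quadratic iteration is homogeneous, so we may compute with $\|r\|_{A_0^{-1}}=1$. Then $E_0=\frac12$ and $\|r\|\le2\pi\sqrt h$.

By \eqref{eq:linear}, $d_0=w+T_je$ for some $e\in X_j$, where $w=-\sum_{\ell<j}c_\ell T_\ell Z_\ell T_\ell^\top r$ and $0\le c_\ell\le1$. We have $\|T_\ell\|^2\le2^\ell$ and $\|Z_\ell\|\le2^{\ell+1}/M_0$. Therefore
\[
\|w\|_{A_0}\le4^j\|r\|/\sqrt{M_0}\le\pi4^jh\le2^{-j}\le G^{-j}.
\]
Moreover $\|e\|\le|e|_1/(4\sqrt{h_j})$. Together with \eqref{eq:growth}, this gives
\[
|\ip r{T_je}|\le2^{j/2}\|r\|\|e\|\le\tfrac\pi2|e|_1\le\lambda\|T_je\|_{A_0},\qquad\lambda=\pi(m\zeta G^j)^{-1/2}.
\]
Consequently,
\begin{align*}
E_0-E_1=-\ip r{d_0}-\tfrac12\|d_0\|_{A_0}^2
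&\le G^{-j}+\lambda\big(\|d_0\|_{A_0}+G^{-j}\big)-\tfrac12\|d_0\|_{A_0}^2\\
&\le(1+\lambda)G^{-j}+\tfrac12\lambda^2\le CG^{-J/3}E_0 .
\end{align*}
Choosing the starting point that corresponds to the smaller of $\tau$ and $G^{-J/3}$ proves (c). \qed

\end{document}
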